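# On a Short Proof of the Tractability of Restricted Disjunctive Temporal Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of Kumar's theorem that restricted disjunctive temporal problems (RDTPs) can be solved in strongly polynomial time. An RDTP asks for real values of the events $X_0, X_1, \ldots, X_N$, with $X_0=0$, under constraints of three types: (Type 1) $X_b-X_a\in[L,U]$, (Type 2) $X_a\in[L_1,U_1]\cup\cdots\cup[L_T,U_T]$, and (Type 3) $(X_a\in[L_1,U_1])\vee(X_b\in[L_2,U_2])$. For a Type 2 constraint, we decide on which side of each *gap* the event lies. Every decision in the problem then has two outcomes. One computation of strongly connected components makes all the decisions, and an explicit formula gives the schedule. The proof needs no connected row-convex constraints, path consistency, random walks or iterative repair of schedules. The resulting *deterministic* algorithm meets the time bounds of both Kumar's deterministic algorithm and his faster randomized one.

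## Introduction

Planners and schedulers have to reason about the times at which events may occur. In a simple temporal problem (STP), each constraint confines the difference of two events to an interval, and shortest paths decide consistency (Dechter *et al.* 1991). A disjunctive temporal problem allows arbitrary disjunctions of such constraints and is NP-hard (see (Stergiou and Koubarakis 1998)). RDTPs, studied in (Kumar 2005), lie between the two. Their events $X_0,\ldots,X_N$ take real values, $X_0$ is fixed at $0$, and every constraint has one of the following forms:

- (Type 1) $X_b-X_a\in[L,U]$;
- (Type 2) $(X_a\in[L_1,U_1])\vee\cdots\vee(X_a\in[L_T,U_T])$;
- (Type 3) $(X_a\in[L_1,U_1])\vee(X_b\in[L_2,U_2])$.

Intervals are closed and nonempty, and we allow them to be unbounded. Let $\mathcal E$ be the set of Type 1 constraints, and let $Q$ and $R$ be the numbers of Type 2 and Type 3 constraints. Let $D$ be the total number of disjuncts in the Type 2 constraints, and let $d_{max}$ be the largest number of disjuncts in any constraint. Let $\mathcal H$ consist of $0$ and the indices of the events that occur in Type 2 or Type 3 constraints. We write
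$$h=|\mathcal H|\le Q+2R+1,\qquad m=D+R+1 .$$
In stating running times we assume, harmlessly, that $N\ge2$ and $|\mathcal E|\ge1$.

The main theorem of (Kumar 2005) is that RDTPs can be solved in strongly polynomial time. For $Q+R\ge 1$, the bound given there is
$$O\big((Q+R)^3d_{max}^2+(Q+R)^2(N|\mathcal E|+d_{max}^2)\big).$$
The proof introduces a variable for each disjunction and shows that minimal conflicts involve at most two of these variables. Four further lemmas show that the resulting binary constraints are connected row-convex (CRC), and the CRC algorithm of (Deville *et al.* 1999) is then invoked. A randomized variant finds a solution in expected time $O((Q+R)^2d_{max}^2\delta)$ once distances are known, where $\delta\ge1$ bounds the degree of the constraint network.

The simplest later proof that we know, and the closest to ours, is in (Comin and Rizzi 2018); see also (Sartori *et al.* 2023). It has two stages. The first is a value iteration for Types 1 and 2, which repeatedly raises a schedule and is shown to maintain the least solution of a growing STP. The second uses this solver to reduce the Type 3 constraints to 2-SAT. Tractability also follows from the much more general algorithm of (Bodirsky and Mamino 2018) for median-closed semilinear constraints, which rests on variable elimination and an extension of Shostak's theorem.

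We will solve every RDTP deterministically in $O(hN|\mathcal E|+m^2)$ time. For $Q+R\ge1$ this is
$$O\big((Q+R)N|\mathcal E|+(Q+R)^2d_{max}^2\big),$$
where the first term pays for shortest paths. It is therefore within both of Kumar's bounds. The idea is to split each Type 2 constraint at its gaps *before* doing anything else. This removes the CRC part of the first proof and the value iteration of the second. We rely only on three textbook routines: sorting, the Bellman-Ford algorithm, and the computation of strongly connected components.

Our three lemmas are proved in full, but each has an earlier source.

- Lemma 1 is the 2-SAT argument of (Aspvall *et al.* 1979). The use of 2-SAT for RDTPs is due to Comin and Rizzi.
- The criterion in Lemma 2 is Kumar's bound on minimal conflicts (Kumar 2004; 2005). We prove it with the Lipschitz extension formula of (McShane 1934), which is also the form of the latest schedule in (Dechter *et al.* 1991).
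- The clauses that exclude gaps in Lemma 3 appear in (Bodirsky and Mamino 2018).

Without Type 1 constraints, the argument is close to known results on signed 2-SAT (Beckert *et al.* 2000; Chepoi *et al.* 2010). Our contribution is the observation that these three facts alone prove the whole theorem.

## Two-Way Choices and Forcing Graphs

In this section, we recall how to make two-way choices under pairwise exclusions. Suppose that finitely many objects are grouped into pairs, and write $\bar w$ for the partner of $w$. Suppose also that we are given a symmetric relation on the objects, called *clashing*. A *selection* is a set containing exactly one object of each pair. A set is *clash-free* if no two of its members, equal or distinct, clash.

The *forcing graph* has the objects as nodes, and an edge $w\to\bar v$ whenever $w$ and $v$ clash. Number its strongly connected components in topological order, and let $\rho(w)$ be the number of the component of $w$. Thus $\rho$ never decreases along an edge. Depth-first search finds such a numbering in time linear in the size of the graph (Tarjan 1972).

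**Lemma 1:** If $\rho(w)=\rho(\bar w)$ for some $w$, then there is no clash-free selection. Otherwise, $S=\{w:\rho(w)>\rho(\bar w)\}$ is a clash-free selection.

**Proof:** If a clash-free selection contains $w$, and $w$ clashes with $v$, then it contains $\bar v$. It is therefore closed under following edges, so it contains all or none of each component. This is impossible if some component contains both $w$ and $\bar w$.

If no component does, then $S$ is a selection. A clash between $w,v\in S$ would give edges $w\to\bar v$ and $v\to\bar w$, and hence the contradiction
$$\rho(w)\le\rho(\bar v)<\rho(v)\le\rho(\bar w)<\rho(w).\qquad\square$$

## Simple Temporal Problems with Windows

In this section, we determine when bounds on single events can be added to the Type 1 constraints. Call a real vector $x=(x_0,\ldots,x_N)$ *admissible* if it satisfies the Type 1 constraints. We do not yet require $x_0=0$.

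The *distance graph* has nodes $0,\ldots,N$. A constraint $X_b-X_a\in[L,U]$ contributes an edge $a\to b$ of weight $U$ and an edge $b\to a$ of weight $-L$. Edges of infinite weight are omitted. A vector $x$ is admissible exactly when
$$x_b\le x_a+c\quad\text{for every edge } a\to b \text{ of weight } c. \tag{1}$$
In $O(N|\mathcal E|)$ time, the Bellman-Ford algorithm finds either an admissible vector $p$ or a negative cycle, which shows that none exists (see (Cormen *et al.* 2009), Chapter 24). Assume that it finds $p$. Let $dist(a,b)$ be the length of a shortest path from $a$ to $b$, or $+\infty$ if there is no path. For any one source $a$, the same algorithm computes $dist(a,\cdot)$ in the same time.

**Definition 1** (*windows and clashes*): A *window* $w$ is a constraint $X_{a_w}\in[l_w,u_w]$. Windows $w$ and $v$ *clash* if
$$u_w+dist(a_w,a_v)<l_v\qquad\text{or}\qquad u_v+dist(a_v,a_w)<l_w .$$

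**Lemma 2:** Let $p$ be admissible, and let $S$ be a finite set of windows. Some admissible vector satisfies every window in $S$ if and only if $S$ is clash-free. In that case, one such vector is
$$x_i=\min\Big(p_i+M,\ \min_{w\in S}\big(u_w+dist(a_w,i)\big)\Big), \tag{2}$$
where $M$ is the largest of $0$ and the numbers $l_w-p_{a_w}$ for $w\in S$.

**Proof:** Suppose that an admissible $x$ satisfies $w$ and $v$. Summing (1) along a shortest path, if there is one, gives
$$l_v\le x_{a_v}\le x_{a_w}+dist(a_w,a_v)\le u_w+dist(a_w,a_v).$$
The same holds with $w$ and $v$ exchanged, so they do not clash.

Conversely, let $S$ be clash-free and define $x$ by (2). The term $p_i+M$ makes $x_i$ finite. Each term of the minimum, viewed as a function of $i$, satisfies (1): the first because $p$ does, and the others by the triangle inequality. Taking the minimum on both sides of these inequalities shows that $x$ is admissible.

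Now let $v\in S$ and $i=a_v$. The term for $w=v$ equals $u_v$, so $x_i\le u_v$. Every term is at least $l_v$: the first by the choice of $M$, and the others because $S$ is clash-free. Hence $x_i\ge l_v$. $\square$

## Solving RDTPs in Strongly Polynomial Time

In this section, we first prove the theorem. We then describe an optional faster implementation.

### A Strongly Polynomial-time Deterministic Algorithm

Figure 1 shows the algorithm. A *pair* now means a disjunction $w\vee\bar w$ of two windows. Every occurrence of a window counts as a separate object, so a single window can be written as a pair of two copies of itself. In particular, $X_0=0$ is a pair. Each Type 3 constraint is already a pair, and the next lemma deals with Type 2.

> **ALGORITHM:** SOLVE-RDTP-BY-GAPS
> **INPUT:** An RDTP.
> **OUTPUT:** A solution, or "inconsistent".
>
> (1) Write $X_0=0$ and all Type 2 and Type 3 constraints as pairs of windows.
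>
> (2) Find an admissible vector $p$; if there is none, return "inconsistent". Compute $dist(a,b)$ for all $a,b\in\mathcal H$.
>
> (3) Compute $\rho$ on the forcing graph of the windows. If $\rho(w)=\rho(\bar w)$ for some $w$, return "inconsistent".
>
> (4) RETURN: the vector given by formula (2) for $S=\{w:\rho(w)>\rho(\bar w)\}$.
>
> **END ALGORITHM**

Figure 1: A deterministic algorithm for RDTPs.

**Lemma 3:** A Type 2 constraint with $T$ disjuncts is equivalent to a conjunction of at most $T$ pairs.

**Proof:** Sort the intervals and merge those that meet, so that $L_1\le U_1<L_2\le\cdots<L_t\le U_t$ with $t\le T$. Their union is $[L_1,U_t]$ with the open gaps $(U_j,L_{j+1})$ removed. The constraint is therefore equivalent to the window $X_a\in[L_1,U_t]$ together with the pairs
$$(X_a\le U_j)\vee(X_a\ge L_{j+1}),\qquad 1\le j<t.\qquad\square$$

**Theorem 1:** For every RDTP, the algorithm in Figure 1 returns a solution if one exists, and reports inconsistency otherwise. It is strongly polynomial and runs in $O(hN|\mathcal E|+m^2)$ time. It needs $O(h^2)$ space in addition to space linear in the input.

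**Proof:** By Lemma 3, a solution is an admissible vector that satisfies at least one window of each pair. Equivalently, it is an admissible vector that satisfies all windows of some selection. If no vector is admissible, step (2) answers correctly. Otherwise, by Lemma 2, a solution exists if and only if a clash-free selection exists. By Lemma 1, step (3) rejects exactly when there is no such selection, and if it does not reject, $S$ is one. By Lemma 2, step (4) then returns a solution.

It remains to count operations. Step (1) produces at most $m$ pairs in $O(m\log m)$ time. Step (2) runs Bellman-Ford $h+1$ times and keeps an $h\times h$ table. The forcing graph has at most $2m$ nodes, and the table tests each possible edge in constant time. Step (3) therefore takes $O(m^2)$ time, without storing any edges. In step (4), only the smallest $u_w$ among the selected windows on each event matters. We can thus evaluate (2) in $O(m+hN|\mathcal E|)$ time and linear space, by recomputing $dist(a,\cdot)$ for one $a\in\mathcal H$ at a time.

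The input numbers are only added, subtracted and compared, and every finite value obtained from them is a signed sum of polynomially many of them. For rational input, all values therefore have polynomial size, and the algorithm is strongly polynomial. $\square$

The last observation also shows that integer input yields an integer schedule.

As an example, take the constraints
$$X_2-X_1\in[2,3],\qquad X_1\in[0,1]\cup[5,6],\qquad (X_1\in[2,4])\vee(X_2\in[6,8]).$$
The second becomes $X_1\in[0,6]$ and $(X_1\le1)\vee(X_1\ge5)$. The window $X_1\le1$ clashes with both windows of the third constraint, so $X_1\ge5$ is selected. This forces $X_2\in[6,8]$. With $p=(0,0,2)$ we have $M=5$, and (2) gives the solution $(0,5,7)$.

### A Faster Implementation

The forcing graph can be compressed with the familiar chains used in order encodings of bounds. This helps when there are many more windows than events.

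**Theorem 2:** The algorithm in Figure 1 can be implemented in time $O(N|\mathcal E|+hN\log N+m\log m+hm)$, using $O(h(N+m))$ space in addition to space linear in the input.

**Proof:** Following (Johnson 1977), replace the weight $c$ of each edge $a\to b$ by $c+p_a-p_b\ge0$. This changes the length of every path from $a$ to $b$ by $p_a-p_b$. Dijkstra's algorithm then finds each row $dist(a,\cdot)$ in $O(|\mathcal E|+N\log N)$ time (Fredman and Tarjan 1987). Since $h\le N+1$, step (2) costs $O(N|\mathcal E|+hN\log N)$. We store the $h$ rows, so that step (4) costs $O(m+hN)$.

The proof of Lemma 1 uses only two properties of $\rho$: it does not decrease along edges, and objects with equal values can reach each other. We may therefore compute $\rho$ in any graph that has the same reachability relation among the windows.

For $b\in\mathcal H$, list the windows on $X_b$ as $v_1,\ldots,v_{k_b}$ by nondecreasing lower end. Create a path of new nodes $s_1\to\cdots\to s_{k_b}$, with edges $s_j\to\bar v_j$. For any window $w$, the $v_j$ with $u_w+dist(a_w,b)<l_{v_j}$ form a suffix of the list. If this suffix is nonempty and starts at $j$, add the edge $w\to s_j$. Build a second path in the same way, listing the windows on $X_b$ by nonincreasing upper end and using the suffix of those $v$ with $u_v+dist(b,a_w)<l_w$.

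The windows reached from $w$ through new nodes alone are exactly its successors in the forcing graph, so reachability is preserved. The new graph has $O(m)$ nodes and $O(hm)$ edges.

To find the suffixes, fix $a,b\in\mathcal H$. As $w$ runs through the windows on $X_a$ by nondecreasing upper end, its suffix in the first list for $b$ only shrinks. As $w$ runs through them by nonincreasing lower end, its suffix in the second list only shrinks. After sorting, two scans thus find all these suffixes in $O(k_a+k_b)$ time. Summing over $a$ and $b$ shows that step (3) costs $O(m\log m+hm)$. $\square$

For comparison, suppose that $R\ge1$, and leave aside shortest paths and sorting. The remaining cost in (Comin and Rizzi 2018) is $O(NDR+R^2)$. Ours is $O(hm)$. This is never asymptotically larger, since $hm\le(N+1)D+(D+2R+1)(R+1)$, and it is also $O(N(D+R))$.

## Conclusions

We proved that RDTPs are solvable in strongly polynomial time from three elementary facts. Every disjunctive constraint of an RDTP is a conjunction of two-way choices between windows. Given consistent Type 1 constraints, a set of windows can be satisfied as soon as no two of them clash. Two-way choices under pairwise clashes are settled by strongly connected components. The resulting algorithm attains the running times that (Kumar 2005) gives for RDTPs without using randomization. That paper's random-walk algorithm for general CRC constraints is a separate result, which we have neither used nor reproved.

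## References

Aspvall B., Plass M. F. and Tarjan R. E. A Linear-Time Algorithm for Testing the Truth of Certain Quantified Boolean Formulas. *Information Processing Letters, 8(3):121-123, 1979.*

Beckert B., Hähnle R. and Manyà F. The 2-SAT Problem of Regular Signed CNF Formulas. *ISMVL 2000.*

Bodirsky M. and Mamino M. A Polynomial-Time Algorithm for Median-Closed Semilinear Constraints. *arXiv:1808.10068, 2018.*

Chepoi V., Creignou N., Hermann M. and Salzer G. The Helly Property and Satisfiability of Boolean Formulas Defined on Set Families. *European Journal of Combinatorics, 31(2):502-516, 2010.*

Comin C. and Rizzi R. On Restricted Disjunctive Temporal Problems: Faster Algorithms and Tractability Frontier. *TIME 2018, LIPIcs 120, 10:1-10:20; arXiv:1805.02183.*

Cormen T. H., Leiserson C. E., Rivest R. L. and Stein C. Introduction to Algorithms. *Third edition, MIT Press, 2009.*

Dechter R., Meiri I. and Pearl J. Temporal Constraint Networks. *Artificial Intelligence, 49:61-95, 1991.*

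Deville Y., Barette O. and Van Hentenryck P. Constraint Satisfaction over Connected Row-Convex Constraints. *Artificial Intelligence, 109(1-2):243-271, 1999.*

Fredman M. L. and Tarjan R. E. Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms. *Journal of the ACM, 34(3):596-615, 1987.*

Johnson D. B. Efficient Algorithms for Shortest Paths in Sparse Networks. *Journal of the ACM, 24(1):1-13, 1977.*

Kumar T. K. S. A Polynomial-time Algorithm for Simple Temporal Problems with Piecewise Constant Domain Preference Functions. *AAAI 2004.*

Kumar T. K. S. On the Tractability of Restricted Disjunctive Temporal Problems. *ICAPS 2005.*

McShane E. J. Extension of Range of Functions. *Bulletin of the American Mathematical Society, 40(12):837-842, 1934.*

Sartori C. S., Smet P. and Vanden Berghe G. Models and Algorithms for Simple Disjunctive Temporal Problems. *arXiv:2302.02644, 2023.*

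Stergiou K. and Koubarakis M. Backtracking Algorithms for Disjunctions of Temporal Constraints. *AAAI 1998.*

Tarjan R. E. Depth-First Search and Linear Graph Algorithms. *SIAM Journal on Computing, 1(2):146-160, 1972.*
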